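\documentclass[reqno]{amsart}
\usepackage{amssymb,amsmath,booktabs}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{problem}[theorem]{Problem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\I}{\mathbf{I}}
\newcommand{\word}{\mathtt{w}}
\newcommand{\Lang}{\mathsf{L}}
\newcommand{\Gen}{\mathcal{G}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\ii}{\mathrm{i}}
\DeclareMathOperator{\res}{res}

\begin{document}

\begin{abstract}
In this paper, we determine the worst-case complexity of deciding whether one trajectory of an unknown linear system with bounded disturbances is enough to guarantee safety. We say that the data suffice if some state feedback, possibly nonlinear and with values in a given polytope, makes one nonempty subset of a safety polytope invariant for all models consistent with the data. First, we prove that it is EXPTIME-hard to separate data that suffice for the disturbance bound $\lambda\gamma$ from data that do not suffice for the bound $\gamma$, however large the binary-encoded factor $\lambda$ is. Hence no polynomial-time sufficient condition is also necessary, even up to a factor exponential in the dimensions. This conclusion needs no unproved assumption, and it holds even when the true system has a safe invariant ellipsoid under linear feedback. Then, we give a matching exponential-time algorithm for full-rank data and every $\lambda>1$. The construction also shows that the largest unstructured, real, time-varying uncertainty that nonlinear state feedback can stabilize is EXPTIME-hard to approximate within such factors. The lower bounds concern growing dimensions and binary-encoded numbers, and they do not cover synthesis restricted to linear feedback.
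\end{abstract}

\title[Complexity of Safety Envelopes from Data]{Safety Envelopes from Data under Arbitrary State Feedback: EXPTIME-Completeness Even with Exponential Slack}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\section{Introduction}\label{sec1}
A safety controller keeps the state of a system inside a prescribed set despite disturbances and input limits. When a model is at hand, such controllers are obtained from robust controlled invariant sets, see e.g.~\cite{BM15,RT17}. In many applications, however, the designer only has a recorded trajectory and a bound on the disturbances. If a synthesis method fails on these data, the designer needs to know whether the data are inadequate or the method is conservative. In the first case a new experiment is needed, and in the second a better algorithm. In this paper, we study how hard it is to tell the two cases apart.

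\emph{Direct data-driven approaches} compute controllers from data without identifying a model~\cite{DT20}, and \emph{data informativity}~\cite{WETC20} asks for conditions on the data that are necessary as well as sufficient. Such conditions are known once the form of the solution is fixed. For energy-bounded disturbances, a linear matrix inequality (LMI) characterizes quadratic stabilization by linear feedback~\cite{WCM22}. For a prescribed polyhedron and polyhedral disturbances, a linear program characterizes robust invariance under linear feedback~\cite{BDT23}. For instantaneous Euclidean bounds, sufficient LMI conditions are available for stabilization~\cite{BDT21} and for the construction of invariant tubes~\cite{WA26}. Our starting point is the work of Zhong, Zamani, and Caccamo~\cite{ZZC22}, who compute an ellipsoidal \emph{safety envelope} and a linear safety controller from a single trajectory. They ask for necessary and sufficient conditions~\cite[Remark 3.10]{ZZC22} and for envelopes of more general shape, and they suspect that polyhedral envelopes carry an exponential cost~\cite[Remark 3.3]{ZZC22}. Nevertheless, an exact condition for one class of envelopes and controllers would not show that the data are inadequate when it fails. Indeed, Blanchini and Megretski~\cite{BM99} showed that nonlinear feedback can tolerate far more uncertainty than linear feedback.

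Classical complexity results in robust control mostly concern \emph{structured} uncertainty, such as polytopes of matrices~\cite{VJ14} or independent real parameters, for which the robustness margin is NP-hard to approximate~\cite{Fu97}. For finite sets of matrices, the joint spectral radius is hard to approximate accurately~\cite{TB97} and the boundedness of all products is undecidable~\cite{BT00}. Still, an LMI estimates this radius within a factor $\sqrt n$ in dimension $n$~\cite{BNT05}. The uncertainty left by data is, up to polynomial factors, a single \emph{unstructured} norm-bounded block. For this class, quadratic stabilization reduces to $H_\infty$ control~\cite{KPZ90}. One might therefore hope for a tractable condition for safety that is sufficient, and necessary up to a moderate factor in the disturbance bound.

We prove that no such condition exists. Allowing envelopes of any shape and arbitrary state feedback, we obtain the following results.
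\begin{itemize}
\item It is EXPTIME-hard to distinguish data that admit an envelope for the disturbance bound $\lambda\gamma$ from data that admit none for $\gamma$, where $\lambda$ is any factor written in binary (Theorem~\ref{thm:hard}). This holds for one full-rank trajectory with admissible inputs, for cubes as safety and input sets, and for systems that have a safe invariant ellipsoid when their model is known.
\item For bounded constraint sets and full-rank data, the same problem can be solved in exponential time (Theorem~\ref{thm:alg}). It is thus EXPTIME-complete, and polynomial-time algorithms are excluded without assuming $\mathrm{P}\ne\mathrm{NP}$ (Corollary~\ref{cor:main}).
\item The same lower bound holds for stabilization by nonlinear feedback under one unstructured, real, time-varying uncertainty (Corollary~\ref{cor:stab}).
\end{itemize}
These are worst-case statements for growing dimensions. Their scope is discussed in Remark~\ref{rem:scope}.

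Two earlier ideas enter the proof. The first, which we take from~\cite{BM99}, is that a controller can wait until an oscillation makes the uncertainty harmless and act only then. The second is the interactive proof system for EXPTIME of Fortnow and Lund~\cite{FL93}. Our main new ingredient is a bank of oscillators for which the directions where waiting never helps encode the evaluations of a given Boolean circuit. This set of directions does not depend on the size of the uncertainty, which is why the factor $\lambda$ can be arbitrary.

The rest of the paper is organized as follows. Section~\ref{sec2} introduces the notation, the system, and the problem. Section~\ref{sec3} contains the construction and the main results. Section~\ref{sec4} illustrates the mechanism on two small examples, and Section~\ref{sec5} concludes. All proofs are collected in the Appendix.

\section{Preliminaries and Problem Formulation}\label{sec2}
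\subsection{Notations}
We write $\langle\cdot,\cdot\rangle$, $|\cdot|$, and $\|\cdot\|$ for the Euclidean inner product, the Euclidean norm, and the spectral norm. The identity matrix is $\I$, and $[x;u]$ is the column obtained by stacking $x$ and $u$. We identify $\mathbb{C}$ with $\R^2$, so that all systems below are real. Inputs of algorithms are rational numbers written in binary, and $|\word|$ is the length of a word $\word$. The class EXPTIME consists of the languages decidable by a deterministic algorithm in time $2^{\mathrm{poly}(|\word|)}$, and PSPACE of those decidable in polynomial space.

\subsection{System}
Following~\cite{ZZC22}, we consider
\begin{equation}\label{eq:sys}
x(k+1)=Ax(k)+Bu(k)+d(k),\qquad k\in\mathbb{N},
\end{equation}
where $A\in\R^{n\times n}$ and $B\in\R^{n\times m}$ are unknown, and
\[
d(k)\in\Delta(\gamma):=\{d\in\R^n\mid d^\top d\le\gamma\}.
\]
The safety set $S=\{x\mid a_ix\le1,\ i=1,\ldots,\mathsf{i}\}$ and the input set $U=\{u\mid b_ju\le1,\ j=1,\ldots,\mathsf{j}\}$ are known, and we take them to be bounded. The data consist of one trajectory $x(0),u(0),\ldots,u(N-1),x(N)$. The models consistent with the data and the bound $\gamma$ form the set
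\[
\F(\gamma):=\big\{(\tilde A,\tilde B)\ \big|\ x(k+1)-\tilde Ax(k)-\tilde Bu(k)\in\Delta(\gamma),\ 0\le k<N\big\}.
\]
The data have \emph{full rank} if the vectors $[x(k);u(k)]$, $0\le k<N$, span $\R^{n+m}$. In this case $\F(\gamma)$ is bounded~\cite[Corollary 3.12]{ZZC22}.

\subsection{Problem Formulation}
Any member of $\F(\gamma)$ may be the true system. An envelope computed from data must therefore be invariant for all of them.

\begin{definition}\label{def:env}
A \emph{$\gamma$-envelope} is a nonempty set $\Omega\subseteq S$ for which there is a map $\pi:\Omega\to U$ such that
\[
\tilde Ax+\tilde B\pi(x)+d\in\Omega\qquad\text{for all }x\in\Omega,\ (\tilde A,\tilde B)\in\F(\gamma),\ d\in\Delta(\gamma).
\]
\end{definition}

This is the requirement of~\cite[Problem 2.1]{ZZC22}, except that $\pi$ need not be linear. A $\gamma$-envelope is also a $\gamma'$-envelope for every $\gamma'\le\gamma$. We measure the conservatism of a method by the factor it loses in the disturbance bound.

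\begin{problem}\label{prob}
We are given $S$, $U$, full-rank data, a bound $\gamma>0$ with $\F(\gamma)\neq\emptyset$, and a factor $\lambda>1$. Answer \emph{yes} if a $\lambda\gamma$-envelope exists, and \emph{no} if no $\gamma$-envelope exists. In the remaining cases, either answer is allowed.
\end{problem}

Problem~\ref{prob} becomes easier as $\lambda$ grows. Our reductions only produce instances on which the answer is prescribed.

\section{Main Results}\label{sec3}
\subsection{Encoding a Computation by Linear Maps}
In this subsection, we turn an exponential-time computation into a game, and the game into three matrices $C$, $E$, and $J$. These matrices define an uncertain system in Section~\ref{sec3.2}, whose uncertainty is then produced by data in Section~\ref{sec3.3}. We rely on the following known result.

\begin{theorem}[Fortnow and Lund~\cite{FL93}]\label{thm:FL}
Every language $\Lang\in\mathrm{EXPTIME}$ has a public-coin interactive proof system whose verifier, on input $\word$, uses space $\mathrm{poly}(|\word|)$ and time $2^{\mathrm{poly}(|\word|)}$. That is, the verifier tosses fair coins and reads bits sent by a prover who sees all past tosses. If $\word\in\Lang$, some prover makes it accept with probability at least $2/3$. If $\word\notin\Lang$, no prover makes it accept with probability above $1/3$.
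\end{theorem}

Fix $\Lang$ and $\word$. We encode the configurations of the verifier as strings $\sigma\in\{0,1\}^\ell$ of polynomial length. Each string includes a step counter $t(\sigma)\in\{0,\ldots,D\}$, where $D=2^{\mathrm{poly}(|\word|)}$ exceeds the running time. The initial configuration $\sigma_{\rm in}$ has counter $0$. Malformed strings, to which we assign counter $D$, and all other strings with counter $D$ count as rejecting. Let $\chi(\sigma)$ be $-1$ if $\sigma$ is accepting, $+1$ if it is rejecting, and $0$ if it is not halting.

Each configuration $\sigma$ and action $a\in\{0,1\}$ determine two successors $\sigma',\sigma''$:
\begin{itemize}
\item if $\sigma$ tosses a coin, they are the two outcomes;
\item if $\sigma$ reads a bit from the prover, both equal the result of reading $a$ (deterministic steps ignore $a$);
\item if $\sigma$ is halting, both equal $\sigma_{\rm in}$.
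\end{itemize}
In the first two cases, the counter increases by one. We set
\[
\varepsilon:=\frac{1}{21\ell^3},\qquad \delta:=\frac{\varepsilon}{48D},
\]
and define, for a scalar- or vector-valued function $\Phi$ on $\{0,1\}^\ell$,
\begin{equation}\label{eq:gen}
\Gen\Phi(\sigma,a):=\big(1+\varepsilon\chi(\sigma)\big)\frac{\Phi(\sigma')+\Phi(\sigma'')}{2}-\Phi(\sigma).
\end{equation}
Thus, the game restarts forever, while a weight shrinks at each acceptance and grows at each rejection. The next lemma gives a certificate for each outcome.

\begin{lemma}\label{lem:game}
\begin{enumerate}
\item If $\word\in\Lang$, there are a function $\Phi:\{0,1\}^\ell\to[1-\varepsilon,1+\varepsilon]$ and actions $a(\sigma)$ such that $\Gen\Phi(\sigma,a(\sigma))\le0$ for all $\sigma$.
\item If $\word\notin\Lang$, there are multilinear polynomials $g_\sigma:\{0,1\}^\ell\to[0,2]$ of degree at most three, one for each $\sigma$, such that
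\[
g_\rho(\sigma)\le g_\sigma(\sigma)-\delta\quad\text{for all }\rho\ne\sigma,\qquad \Gen g_\sigma(\sigma,a)\ge2\delta\quad\text{for }a\in\{0,1\}.
\]
\end{enumerate}
\end{lemma}

To make these polynomials linear, we use the monomial lift familiar from 0-1 programming~\cite{SA90}. Let $\phi(\sigma)$ be the vector of all multilinear monomials of degree at most three in $\sigma$, including the constant $1$. In polynomial time, one can build a Boolean circuit with input $(\sigma,a)$ whose wires carry the nonconstant entries of $\phi(\sigma)$, $\phi(\sigma')$, and $\phi(\sigma'')$, as well as the indicators of acceptance and rejection. We build it from negations and half adders. On bits, these gates are described by the equations $\alpha+\alpha'=1$ and $\alpha_1+\alpha_2=2\alpha'+\alpha''$, where primes mark the outputs.

Let $M$ be the number of wires, and let $s(\sigma,a)=[1;s_1;\ldots;s_M]$ list their values after a leading $1$. The gate equations form an integer matrix $L$ with
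\begin{equation}\label{eq:circuit}
\big\{s\in\{1\}\times\{0,1\}^M\mid Ls=0\big\}=\big\{s(\sigma,a)\mid\sigma\in\{0,1\}^\ell,\ a\in\{0,1\}\big\}.
\end{equation}
Moreover,
\begin{equation}\label{eq:lin}
\Gen\phi(\sigma,a)=\tfrac12\big(\phi(\sigma')+\phi(\sigma'')\big)+\varepsilon\chi(\sigma)\phi(\sigma_{\rm in})-\phi(\sigma)
\end{equation}
is a linear function of $s(\sigma,a)$. The only nonlinear requirement left is that the entries of $s$ are bits. We impose it with oscillators.

\begin{definition}\label{def:osc}
Let $n_0:=9M+1$. We write $p\in\R^{n_0}$ as $p=(v,\xi)$, where $v=[v_0;\ldots;v_M]$ is real and $\xi$ consists of the complex numbers $\xi_{j1},\xi_{j2}$, $1\le j\le2M$. We abbreviate $v_{M+j}:=v_0-v_j$ for $1\le j\le M$.
\begin{enumerate}
\item For $\theta\in\R^{2M}$, the orthogonal matrix $R_\theta$ fixes $v$, multiplies $\xi_{j1}$ by $e^{\ii\theta_j}$, and multiplies $\xi_{j2}$ by $e^{2\ii\theta_j}$.
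\item With $e_j:=\mathrm{Re}(7\xi_{j1}+2\xi_{j2})$ and $c_j:=2v_j-\xi_{j1}+2\xi_{j2}$, the matrices $E\in\R^{M\times n_0}$ and $C\in\R^{m_0\times n_0}$ are given by
\[
Ep:=[e_1+e_{M+1};\ldots;e_M+e_{2M}],\qquad Cp:=[Lv;c_1;\ldots;c_{2M}].
\]
\item The \emph{legal vectors} are $p(\sigma,a,\theta):=R_\theta(v,\xi)$, where $v=s(\sigma,a)$ and $\xi_{j1}=\xi_{j2}=v_j$ for $1\le j\le 2M$.
\item The \emph{memory subspace} is spanned by the coordinates of $v$ that carry $\phi(\sigma)$, including $v_0$. The orthogonal projector onto its orthogonal complement is $\Pi$.
\item The matrix $J\in\R^{n_0\times n_0}$ represents~\eqref{eq:lin}. That is, $Jp$ depends only on $v$, lies in the memory subspace, and satisfies $Jp(\sigma,a,\theta)=\Gen\phi(\sigma,a)$.
\end{enumerate}
\end{definition}

Note that $JR_\theta=R_\theta J=J$, $\Pi R_\theta=R_\theta\Pi$, and $EE^\top=106\,\I$. Legal vectors have norms in $[1,\sqrt{n_0}]$.

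Below, the input acts through $C^\top$, and its uncertain effect lies mainly in the range of $E^\top$. A deviation $p$ can be reduced at a phase where the input has a component along it and the uncertainty has none. This leads to the \emph{residual}
\[
\res(p):=\max\big\{|CR_\theta p|\ \big|\ \theta\in\R^{2M},\ ER_\theta p=0\big\}.
\]
The next result shows that a small residual forces $v$ to encode an evaluation of the circuit.

\begin{lemma}\label{lem:osc}
The residual is well defined, and the following statements hold.
\begin{enumerate}
\item Every legal vector $p$ satisfies $|Cp|\le|Ep|$.
\item Let $\Lambda\ge\max\{100n_0,\|C\|\}$. If $p=(v,\xi)\ne0$ and $\res(p)\le\Lambda^{-5}|p|$, then $|v_0|\ge|p|/\Lambda$, and $|v/v_0-s(\sigma,a)|\le\Lambda^{-3}$ for some $(\sigma,a)$.
\end{enumerate}
\end{lemma}

\subsection{Systems with One Unstructured Uncertainty}\label{sec3.2}
We now combine a fast rotation, which comes close to every phase $\theta$, with a very slow drift that plays the game.

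\begin{definition}\label{def:core}
Given an integer $\lambda\ge2$, let $\Lambda\ge\max\{\lambda,100n_0,1/\delta,\|C\|,\|J\|\}$ be an integer whose bit length is polynomial in $|\word|+\log\lambda$. Set
\[
\eta:=\Lambda^{-8},\qquad T:=7\eta^{-2M},\qquad \nu:=\Lambda^{-33}/T,\qquad\beta:=\nu\Lambda^9 .
\]
Let $W:=E^\top E+\eta\I$, and let $R:=R_\omega$ with $\omega_j:=2\arctan(\eta^j)$. Consider
\begin{equation}\label{eq:orig}
x^+=R\big(x-\nu J^\top x+C^\top u+Ww\big).
\end{equation}
In the coordinates $y=\Gamma x$, where $\Gamma:=\beta\Pi+\beta\nu\Lambda(\I-\Pi)$, we write this system as
\begin{equation}\label{eq:core}
y^+=A_0y+B_0u+W_0w .
\end{equation}
\end{definition}

Since $e^{\ii\omega_j}=(1+\ii\eta^j)/(1-\ii\eta^j)$, all these matrices are rational. They are computable in time polynomial in $|\word|+\log\lambda$, and their dimensions do not depend on $\lambda$.

\begin{theorem}\label{thm:core}
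The system~\eqref{eq:core} has the following properties.
\begin{enumerate}
\item If $\word\in\Lang$, there is a nonzero seminorm $\Psi$ such that, for all $y$, $u$, and $h\ge0$, some $w$ with $|w|\le|[y;u]|+h$ yields $\Psi(y^+)\ge\Psi(y)+h$.
\item If $\word\notin\Lang$, there are a nonempty set $\Omega$ and a map $\pi$ on $\Omega$ such that, for all $y\in\Omega$ and $u=\pi(y)$, one has $|[y;u]|\le\nu^{-2}$ and
\[
y^+\in\Omega\quad\text{whenever}\quad|w|\le\lambda\big(1+|[y;u]|\big).
\]
\item In both cases, $(A_0,B_0)$ is controllable, $A_0$ and $W_0$ are invertible, $\|[A_0\ B_0]\|\le3$, and $\|A_0^{-1}\|\le3$.
\end{enumerate}
\end{theorem}

In statement (2), the controller keeps $x$ near a multiple of the polytope spanned by the vectors $\pm g_\sigma$. If the deviation from this polytope has a large residual, one well-timed pulse reduces it. Otherwise, by Lemma~\ref{lem:osc}, the nearest point of the polytope is a vertex, and the slow drift reduces the deviation. Theorem~\ref{thm:core} already has a consequence for model-based robust control.

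\begin{corollary}\label{cor:stab}
Consider systems
\[
y(k+1)=A_0y(k)+B_0u(k)+W_0\,\Xi(k)\,[y(k);u(k)],
\]
where $\Xi(k)$ is an arbitrary sequence of real matrices with $\|\Xi(k)\|\le r$. Given $(A_0,B_0,W_0)$ and $\lambda$, it is $\mathrm{EXPTIME}$-hard to distinguish the following cases:
\begin{enumerate}
\item for $r=\lambda$, some static, possibly nonlinear state feedback achieves global exponential stability, uniformly in $\Xi$;
\item for $r=1$, no causal controller drives the state to zero for all initial states and all $\Xi$.
\end{enumerate}
The reduction works for any prescribed integer $\lambda\ge2$, in time polynomial in $\log\lambda$ and the length of the word being reduced.
\end{corollary}

\subsection{Data-driven Computation of Safety Envelopes}\label{sec3.3}
We now return to Problem~\ref{prob}. As in~\cite[Definition 3.1]{ZZC22}, a \emph{$\gamma$-robust safety invariant ($\gamma$-RSI) set} of a known pair $(A,B)$ is a centered ellipsoid in $S$ that a linear feedback keeps invariant for all $d\in\Delta(\gamma)$. We also require this feedback to take values in $U$. The main result of the paper is the following.

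\begin{theorem}\label{thm:hard}
Let $\Lang\in\mathrm{EXPTIME}$. Given a word $\word$ and an integer $\lambda\ge2$, one can compute, in time polynomial in $|\word|+\log\lambda$, a pair $(A,B)$, centered cubes $S$ and $U$, and a full-rank, disturbance-free trajectory of $(A,B)$ with inputs in $U$, such that:
\begin{enumerate}
\item if $\word\in\Lang$, no $1$-envelope exists;
\item if $\word\notin\Lang$, a $\lambda$-envelope exists;
\item in both cases, the pair $(A,B)$ has a $\lambda$-RSI set.
\end{enumerate}
The dimensions $n$, $m$ and the data length $N=5m$ do not depend on $\lambda$.
\end{theorem}

By statement (3), the model-based question has the answer yes on all these instances. The difficulty is caused by what the data leave undetermined.

The matching upper bound uses a finite abstraction. The method is standard, cf.~\cite{RWR17,LL18}, and we only need to check that it handles the set $\F(\gamma)$ in exponential time.

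\begin{theorem}\label{thm:alg}
There is an algorithm that, on an instance of Problem~\ref{prob} of bit length $\mathsf{l}$, runs in time $2^{\mathrm{poly}(\mathsf{l})}$ and either returns a $\gamma$-envelope with a piecewise constant controller or correctly reports that no $\lambda\gamma$-envelope exists.
\end{theorem}

\begin{corollary}\label{cor:main}
Problem~\ref{prob} is $\mathrm{EXPTIME}$-complete. Moreover:
\begin{enumerate}
\item For each fixed integer $j\ge1$, it remains $\mathrm{EXPTIME}$-complete when $\lambda=2^{(n+m+N)^j}$. It then has no polynomial-time algorithm, and no polynomial-space algorithm unless $\mathrm{PSPACE}=\mathrm{EXPTIME}$.
\item There is $c>0$ such that no deterministic algorithm solves all instances of length $\mathsf{l}$ with $\lambda\ge2^{\mathsf{l}^c}$ in time $O(2^{\mathsf{l}^c})$.
\end{enumerate}
\end{corollary}

Feasibility of linear or bilinear matrix inequalities can be decided in polynomial space~\cite{Canny88}. Hence, unless $\mathrm{PSPACE}=\mathrm{EXPTIME}$, no such inequalities that are built from the data in polynomial time can solve Problem~\ref{prob}, even if they are solved exactly.

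\begin{remark}
The lower bound does not depend on the particular disturbance model. Suppose that the disturbances in the experiment are only known to satisfy the energy bound $\sum_kd(k)d(k)^\top\preceq N\gamma\I$, as in~\cite{WCM22}. The consistent set then lies between $\F(\gamma)$ and $\F(N\gamma)$. Similarly, the box $[-\sqrt\gamma,\sqrt\gamma]^n$ lies between $\Delta(\gamma)$ and $\Delta(n\gamma)$. Applying Theorem~\ref{thm:hard} with $N\lambda$ or $n\lambda$ in place of $\lambda$ covers both models.
\end{remark}

\begin{remark}\label{rem:scope}
Our lower bounds have three limitations. First, they concern arbitrary state feedback, so they do not settle whether an exact tractable condition exists for ellipsoids with linear feedback. Second, Definition~\ref{def:env} asks for one set that is invariant for all consistent models. It does not describe adaptive controllers that keep learning a fixed system, such as the dynamic controllers of~\cite{SHW26}. Third, the hard instances contain numbers of exponentially different magnitudes, and their recorded trajectory need not stay in $S$. We make no claim about well-conditioned or typical data.
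\end{remark}

\section{Case Studies}\label{sec4}
We illustrate the two mechanisms of the proof on examples that can be checked by hand.

First, consider a planar oscillator whose input direction is poorly known, in the spirit of~\cite{BM99}:
\[
y^+=\frac15\begin{bmatrix}3&-4\\4&3\end{bmatrix}\left(y+\begin{bmatrix}1\\\vartheta(k)\end{bmatrix}u\right),\qquad|\vartheta(k)|\le r .
\]
Linear feedback with a common quadratic Lyapunov function already fails at $r=1$. Such a function would also cover the complex value $\vartheta=\ii$~\cite{PD90}, for which the eigenvalue $(3+4\ii)/5$ is uncontrollable. Now apply $u=-y_1/(2+2r^2)$ in the sector $2r|y_2|\le|y_1|$, and $u=0$ elsewhere. Outside the sector, $|y|$ is constant. Inside it,
\[
|y^+|^2=|y|^2+2u(y_1+\vartheta y_2)+(1+\vartheta^2)u^2\le|y|^2-\frac{y_1^2}{4(1+r^2)} .
\]
The rotation angle is an irrational multiple of $\pi$, so the waiting time for the sector is bounded in terms of $r$. This feedback is therefore exponentially stabilizing for every $r$. Here, waiting helps in every direction.

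Next, consider Definition~\ref{def:osc} with one wire and no gates. Let $p_\alpha$ be the vector with $v=[1;\alpha]$, $\xi_{11}=\xi_{12}=\alpha$, and $\xi_{21}=\xi_{22}=1-\alpha$. Writing $f_j:=4\cos\theta_j-1$, one finds
\begin{align*}
ER_\theta p_\alpha&=\alpha f_1(2+\cos\theta_1)+(1-\alpha)f_2(2+\cos\theta_2),\\
|CR_\theta p_\alpha|^2&=\alpha^2f_1^2+(1-\alpha)^2f_2^2 .
\end{align*}
For $\alpha\in\{0,1\}$, the second expression vanishes whenever the first does, so $\res(p_\alpha)=0$. For $\alpha=1/2$, the choice $\theta_1=\pi$ contributes $-5/2$ to the first expression. A suitable $\theta_2$ cancels this contribution, so $\res(p_{1/2})\ge5/2$. Waiting is thus useless in the two directions that encode a bit, but it helps in their average. In this way, one unstructured uncertainty enforces a discrete constraint.

\section{Conclusions}\label{sec5}
In this paper, we showed that deciding whether full-rank data admit a safety envelope under arbitrary state feedback and bounded polyhedral constraints is EXPTIME-complete once a slack factor in the disturbance bound is allowed, even an exponentially large one. Every sound polynomial-time synthesis method must therefore fail on some data that would suffice for far larger disturbances. The same construction gives a lower bound for nonlinear robust stabilization under a single unstructured time-varying uncertainty. The complexity for well-conditioned data, and for controllers that continue to learn during operation, is left for future work.

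\begin{thebibliography}{99}
\bibitem{BDT21} A.~Bisoffi, C.~De~Persis, P.~Tesi, Trade-offs in learning controllers from noisy data, Systems \& Control Letters 154 (2021).
\bibitem{BDT23} A.~Bisoffi, C.~De~Persis, P.~Tesi, Controller design for robust invariance from noisy data, IEEE Trans. Automatic Control 68 (2023).
\bibitem{BM99} F.~Blanchini, A.~Megretski, Robust state feedback control of LTV systems: Nonlinear is better than linear, IEEE Trans. Automatic Control 44 (1999).
\bibitem{BM15} F.~Blanchini, S.~Miani, Set-Theoretic Methods in Control, 2nd ed., Birkh\"auser, 2015.
\bibitem{BNT05} V.~D. Blondel, Y.~Nesterov, J.~Theys, On the accuracy of the ellipsoid norm approximation of the joint spectral radius, Linear Algebra and its Applications 394 (2005).
\bibitem{BT00} V.~D. Blondel, J.~N. Tsitsiklis, The boundedness of all products of a pair of matrices is undecidable, Systems \& Control Letters 41 (2000).
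\bibitem{Canny88} J.~Canny, Some algebraic and geometric computations in PSPACE, in: Proc. 20th ACM Symposium on Theory of Computing, 1988.
\bibitem{DT20} C.~De~Persis, P.~Tesi, Formulas for data-driven control: Stabilization, optimality, and robustness, IEEE Trans. Automatic Control 65 (2020).
\bibitem{FL93} L.~Fortnow, C.~Lund, Interactive proof systems and alternating time-space complexity, Theoretical Computer Science 113 (1993) 55--73.
\bibitem{Fu97} M.~Fu, The real structured singular value is hardly approximable, IEEE Trans. Automatic Control 42 (1997).
\bibitem{HS65} J.~Hartmanis, R.~E. Stearns, On the computational complexity of algorithms, Trans. American Mathematical Society 117 (1965).
\bibitem{KPZ90} P.~P. Khargonekar, I.~R. Petersen, K.~Zhou, Robust stabilization of uncertain linear systems: Quadratic stabilizability and $H^\infty$ control theory, IEEE Trans. Automatic Control 35 (1990).
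\bibitem{Kl74} D.~L. Kleinman, Stabilizing a discrete, constant, linear system with application to iterative methods for solving the Riccati equation, IEEE Trans. Automatic Control 19 (1974).
\bibitem{LL18} Y.~Li, J.~Liu, Invariance control synthesis for switched nonlinear systems: An interval analysis approach, IEEE Trans. Automatic Control 63 (2018).
\bibitem{PD90} A.~Packard, J.~Doyle, Quadratic stability with real and complex perturbations, IEEE Trans. Automatic Control 35 (1990).
\bibitem{RWR17} G.~Reissig, A.~Weber, M.~Rungger, Feedback refinement relations for the synthesis of symbolic controllers, IEEE Trans. Automatic Control 62 (2017).
\bibitem{RT17} M.~Rungger, P.~Tabuada, Computing robust controlled invariant sets of linear systems, IEEE Trans. Automatic Control 62 (2017).
\bibitem{SHW26} A.~Shakouri, M.~Heidema, H.~J. van Waarde, Robust stabilization of discrete-time linear systems requires nonlinear dynamic feedback, arXiv:2608.19010 (2026).
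\bibitem{SA90} H.~D. Sherali, W.~P. Adams, A hierarchy of relaxations between the continuous and convex hull representations for zero-one programming problems, SIAM J. Discrete Mathematics 3 (1990).
\bibitem{TB97} J.~N. Tsitsiklis, V.~D. Blondel, The Lyapunov exponent and joint spectral radius of pairs of matrices are hard---when not impossible---to compute and to approximate, Mathematics of Control, Signals, and Systems 10 (1997).
\bibitem{VJ14} N.~Vlassis, R.~Jungers, Polytopic uncertainty for linear systems: New and old complexity results, Systems \& Control Letters 67 (2014).
\bibitem{WCM22} H.~J. van Waarde, M.~K. Camlibel, M.~Mesbahi, From noisy data to feedback controllers: Nonconservative design via a matrix S-lemma, IEEE Trans. Automatic Control 67 (2022).
\bibitem{WETC20} H.~J. van Waarde, J.~Eising, H.~L. Trentelman, M.~K. Camlibel, Data informativity: A new perspective on data-driven analysis and control, IEEE Trans. Automatic Control 65 (2020).
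\bibitem{WA26} C.~Wang, D.~Angeli, Data-driven synthesis of robust positively invariant sets from noisy data, arXiv:2603.22460 (2026).
\bibitem{ZZC22} B.~Zhong, M.~Zamani, M.~Caccamo, Synthesizing safety controllers for uncertain linear systems: A direct data-driven approach, arXiv:2206.00354 (2022).
\end{thebibliography}

\section*{Appendix}
\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}

\noindent{\bf Proof of Lemma~\ref{lem:game}}:
Define $\psi$ by backward induction on the counter. Let $\psi(\sigma):=\chi(\sigma)$ if $\sigma$ is halting, and $\psi(\sigma):=\min_a\frac12(\psi(\sigma')+\psi(\sigma''))$ otherwise. Then $|\psi|\le1$, and $(1-\psi(\sigma_{\rm in}))/2$ is the largest acceptance probability. By Theorem~\ref{thm:FL}, $\psi(\sigma_{\rm in})\le-1/3$ if $\word\in\Lang$, and $\psi(\sigma_{\rm in})\ge1/3$ if $\word\notin\Lang$. The function $\Phi:=1+\varepsilon\psi$ satisfies
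\begin{equation}\label{eq:bell}
\begin{aligned}
\min\nolimits_a\Gen\Phi(\sigma,a)&=0&&\text{if $\sigma$ is not halting},\\
\Gen\Phi(\sigma,a)&=(1+\varepsilon\chi(\sigma))\,\varepsilon\,\psi(\sigma_{\rm in})&&\text{if $\sigma$ is halting}.
\end{aligned}
\end{equation}
This proves statement (1).

Now let $\word\notin\Lang$, and put $\hat\Phi(\sigma):=\Phi(\sigma)+\varepsilon t(\sigma)/(12D)$. Then $|\hat\Phi-1|\le2\varepsilon$. By~\eqref{eq:bell}, $\Gen\hat\Phi$ is at least $\varepsilon/(12D)$ at non-halting configurations, and at least $\varepsilon/6-\varepsilon/12$ at halting ones. Hence $\Gen\hat\Phi\ge4\delta$ everywhere.

Fix $\sigma$. Let $\mathcal V$ consist of $\sigma$ and its successors under both actions, so that $\mathcal V$ has at most three elements. For $\rho\in\mathcal V$, let $l_\rho(\tau)$ be a product of at most two factors of the form $\tau_i$ or $1-\tau_i$ that equals $1$ at $\rho$ and $0$ on $\mathcal V\setminus\{\rho\}$. Put $h_\sigma:=\hat\Phi(\sigma)-1$, and $h_\rho:=\hat\Phi(\rho)-1-\delta$ for $\rho\in\mathcal V\setminus\{\sigma\}$. All these numbers have modulus at most $3\varepsilon$. The Hamming distance $d_H(\tau,\rho)$ is affine in $\tau$, so
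\[
g_\sigma(\tau):=1+\sum_{\rho\in\mathcal V}h_\rho l_\rho(\tau)-12\varepsilon\prod_{\rho\in\mathcal V}d_H(\tau,\rho)
\]
agrees on $\{0,1\}^\ell$ with a multilinear polynomial of degree at most three. We have $g_\sigma(\sigma)=\hat\Phi(\sigma)$, and $g_\sigma=\hat\Phi-\delta$ on $\mathcal V\setminus\{\sigma\}$. For $\tau\notin\mathcal V$, the product lies in $[1,\ell^3]$, and therefore
\[
0\le1-9\varepsilon-12\varepsilon\ell^3\le g_\sigma(\tau)\le1-3\varepsilon\le\hat\Phi(\tau)-\delta .
\]
Thus $g_\sigma$ takes values in $[0,2]$, and $g_\sigma(\tau)\le\hat\Phi(\tau)-\delta=g_\tau(\tau)-\delta$ for all $\tau\ne\sigma$. Finally, $\Gen g_\sigma(\sigma,a)\ge\Gen\hat\Phi(\sigma,a)-(1+\varepsilon)\delta\ge2\delta$. $\hfill\blacksquare$

\medskip
\noindent{\bf Proof of Lemma~\ref{lem:osc}}:
At a legal vector with phase $\theta$, one has $Lv=0$ and
\[
e_j=v_j(4\cos\theta_j-1)(2+\cos\theta_j),\qquad c_j=v_je^{\ii\theta_j}(4\cos\theta_j-1).
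\]
So $|c_j|\le|e_j|$. Since one of $v_j$ and $v_{M+j}$ is zero, we get $|c_j|^2+|c_{M+j}|^2\le(e_j+e_{M+j})^2$. Summing over $j$ proves statement (1).

Next, fix any $p=(v,\xi)$, and write $e_j(t)$ and $c_j(t)$ for the values of $e_j$ and $c_j$ at $R_\theta p$ when $\theta_j=t$. Since $e_j(t)$ contains only the first and second harmonics,
\begin{equation}\label{eq:three}
e_j(t)+e_j(t+2\pi/3)+e_j(t+4\pi/3)=0 .
\end{equation}
Hence $e_j$ has a zero in every closed arc of length $4\pi/3$. Placing every $\theta_j$ at a zero of $e_j$ gives $ER_\theta p=0$. By compactness, $r:=\res(p)$ is well defined, and $|Lv|\le r$. In the next two steps, every angle that is not specified is placed at a zero of its own $e_j$.

\emph{Bounds on $\xi$.} Take a zero $t$ of $e_j$ and a second zero $t'\in t+[\pi/3,5\pi/3]$, so that $|e^{\ii t}-e^{\ii t'}|\ge1$. At both zeros, $|c_j|\le r$. Hence $|\xi_{j1}-2\xi_{j2}z|\le r+2|v_j|$ for $z=e^{\ii t}$ and $z=e^{\ii t'}$. Subtracting gives
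\begin{equation}\label{eq:xi}
|\xi_{j2}|\le r+2|v_j|,\qquad|\xi_{j1}|\le3(r+2|v_j|).
\end{equation}

\emph{Complementarity.} Let $j\le M$ and $j':=M+j$. Suppose first that $\max e_j\le\max(-e_{j'})$. By the intermediate value theorem, for each $t$ with $e_j(t)\ge0$ there is $t'$ with $e_{j'}(t')=-e_j(t)$. Thus $|c_j|\le r$ on $\{e_j\ge0\}$. In the opposite case, the same argument gives $|c_{j'}|\le r$ on $\{e_{j'}\le0\}$.

By~\eqref{eq:three}, three translates of either set cover the circle, so each set has measure at least $2\pi/3>2$. It therefore contains three points at mutual arc distance at least $1/2$, and hence at mutual chord distance at least $0.49$. Let $i\in\{j,j'\}$ be the index for which the bound on $c_i$ holds. Lagrange interpolation of $z\mapsto2v_i-\xi_{i1}z+2\xi_{i2}z^2$ at these three points of the unit circle, evaluated at $z=0$, gives $2|v_i|\le3r/0.49^2$. Consequently,
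\begin{equation}\label{eq:comp}
\min\{|v_j|,|v_0-v_j|\}\le7r .
\end{equation}

\emph{Conclusion.} Normalize $|p|=1$ and let $r\le\Lambda^{-5}$. By~\eqref{eq:comp}, there is $s\in\{1\}\times\{0,1\}^M$ with $|v-v_0s|\le7Mr$. Also, $|v_j|\le|v_0|+7r$ for all $j\le2M$. Summing the moduli of all coordinates and using~\eqref{eq:xi}, we obtain
\[
1\le(17M+1)|v_0|+127Mr .
\]
Since $\Lambda\ge900M$, this yields $|v_0|\ge1/(36M)\ge1/\Lambda$, and then $|v/v_0-s|\le\Lambda^{-3}$. Finally,
\[
|Ls|\le r/|v_0|+\|L\|\Lambda^{-3}\le\Lambda^{-4}+\Lambda^{-2}<1 .
\]
The vector $Ls$ is integral, so it vanishes, and~\eqref{eq:circuit} completes the proof. $\hfill\blacksquare$

\medskip
\noindent{\bf Proof of Theorem~\ref{thm:core}}:
We work in the coordinates of~\eqref{eq:orig}. We have $\Lambda\ge1000$. From $EE^\top=106\,\I$ and the definition of $\Gamma$, we get
\begin{gather}
\|W\|\le107,\qquad|Wp|\ge\max\{10|Ep|,\eta|p|\},\label{eq:W}\\
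\max\{\beta|\Pi x|,\ \beta\nu\Lambda|x|\}\le|y|\le\beta|\Pi x|+\beta\nu\Lambda|x| .\label{eq:Gamma}
\end{gather}

\emph{Statement (1).} Take $\Phi$ and $a(\cdot)$ from Lemma~\ref{lem:game}(1), and define the nonzero seminorm
\[
\Psi_0(x):=\max_{\sigma,\theta}\frac{|\langle p(\sigma,a(\sigma),\theta),x\rangle|}{\Phi(\sigma)} .
\]
Fix $x$, $u$, and $h$, and let $(\sigma,\theta)$ attain the maximum. After changing the signs of $x$, $u$, and $w$ if necessary, we may assume that the inner product is nonnegative. Let $\sigma_0:=\sigma$, and let $\sigma_1,\sigma_2$ be its successors under $a(\sigma)$. Put
\[
p_i:=p(\sigma_i,a(\sigma_i),\theta),\qquad\alpha_0:=1-\nu,\qquad\alpha_1=\alpha_2:=\tfrac\nu2\big(1+\varepsilon\chi(\sigma)\big).
\]
Then $\bar p:=\sum_i\alpha_ip_i$ has the form $p_0+\nu q$, where $|q|\le3\sqrt{n_0}\le\Lambda/8$. By~\eqref{eq:gen}, the memory part of $q$ is $\Gen\phi(\sigma,a(\sigma))=Jp_0$. Therefore,
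\begin{equation}\label{eq:costate}
(\I-\nu J)\bar p=p_0+\nu\Pi q-\nu^2Jq .
\end{equation}

Let $V:=\sum_i\alpha_i|Wp_i|$. By~\eqref{eq:W} and Lemma~\ref{lem:osc}(1), $V\ge(1-\varepsilon)\eta$ and $|C\bar p|\le V/10$. With $x':=x-\nu J^\top x+C^\top u$, relations~\eqref{eq:costate} and~\eqref{eq:Gamma} give
\begin{align*}
\langle\bar p,x'\rangle&\ge\langle p_0,x\rangle-\nu|q|\big(|\Pi x|+\nu\Lambda|x|\big)-V|u|/10\\
&\ge\langle p_0,x\rangle-\eta|y|/4-V|u|/10\ \ge\ \Phi(\sigma)\Psi_0(x)-V\,|[y;u]| .
\end{align*}
Consider the three disturbances $w_i:=(|[y;u]|+h)\,Wp_i/|Wp_i|$ and the successors $x_i^+:=R(x'+Ww_i)$. Since $Rp_i=p(\sigma_i,a(\sigma_i),\theta+\omega)$ and $W$ is symmetric,
\begin{align*}
\sum_i\alpha_i\Phi(\sigma_i)\Psi_0(x_i^+)&\ge\sum_i\alpha_i\langle Rp_i,x_i^+\rangle\\
&=\langle\bar p,x'\rangle+V\big(|[y;u]|+h\big)\ \ge\ \Phi(\sigma)\Psi_0(x)+Vh .
\end{align*}
On the other hand, $\sum_i\alpha_i\Phi(\sigma_i)=\Phi(\sigma)+\nu\Gen\Phi(\sigma,a(\sigma))\le\Phi(\sigma)$. Hence some $i$ satisfies
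\[
\Psi_0(x_i^+)\ge\Psi_0(x)+Vh/\Phi(\sigma)\ge\Psi_0(x)+\eta h/2 .
\]
Statement (1) follows with $\Psi(y):=2\Psi_0(\Gamma^{-1}y)/\eta$.

\emph{Statement (2).} We proceed in four steps.

\emph{Step 1: every phase is approached within $T$ steps.} We claim that for each $\theta$ there is an integer $0\le k<T$ with
\begin{equation}\label{eq:dense}
\|R^k-R_\theta\|\le30\eta .
\end{equation}
Note that $\eta^j\le\omega_j\le2\eta^j$. For $j=2M,\ldots,1$ in turn, choose an integer $k_j\in[0,2\pi/\omega_j]$ such that $(k_{2M}+\cdots+k_j)\omega_j$ is within $\omega_j$ of $\theta_j$ modulo $2\pi$. Then $k:=\sum_jk_j<T$. The later choices shift the $j$-th angle by at most $2\eta^j\sum_{i<j}2\pi\eta^{-i}\le13\eta$. Each angle is therefore within $15\eta$ of its target, which gives~\eqref{eq:dense}.

\emph{Step 2: the strategy.} Identify each polynomial $g_\sigma$ of Lemma~\ref{lem:game}(2) with its coefficient vector in the memory subspace, so that $g_\sigma(\tau)=\langle g_\sigma,\phi(\tau)\rangle$. Each coefficient is a signed sum of at most eight values of $g_\sigma$, so $|g_\sigma|\le16\sqrt{n_0}\le\Lambda$. Let $\Omega_0$ be the convex hull of all vectors $\pm g_\sigma$, and put $\kappa:=\Lambda^{-14}$. We allow every disturbance of the form $w=w'+w''$ with
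\begin{equation}\label{eq:split}
|w'|\le\Lambda|u|,\qquad|w''|\le\Lambda\beta\big(|\Pi x|+\nu\Lambda|x|+\nu\big).
\end{equation}

The strategy works in blocks of $T$ steps. Suppose that a block starts at $x(0)=g+p$, where $g$ is the nearest point of $\Omega_0$ and $|p|\le\kappa$. If $\res(p)\le\Lambda^{-5}|p|$, the input is zero throughout the block, and we put $q:=0$.

Otherwise, choose $\theta$ attaining $\res(p)$ and a time $k_*$ satisfying~\eqref{eq:dense}. Since $ER_\theta p=0$, we have $|WR_\theta p|=\eta|p|$, and so
\[
|CR^{k_*}p|\ge(\Lambda^{-5}-30\Lambda^{-7})|p|,\qquad|WR^{k_*}p|\le3211\eta|p|\le4\Lambda^{-7}|p| .
\]
The input is then zero except for the pulse
\[
u(k_*):=-\Lambda^{-10}|p|\,\frac{CR^{k_*}p}{|CR^{k_*}p|} .
\]
Put $q:=R^{-k_*}\big(C^\top u(k_*)+Ww'(k_*)\big)$. The preceding bounds give
\[
\langle p,q\rangle\le-\Lambda^{-10}\big(\Lambda^{-5}-30\Lambda^{-7}-4\Lambda^{-6}\big)|p|^2\le-\tfrac12\Lambda^{-15}|p|^2
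\]
and $|q|\le108\Lambda^{-9}|p|\le\Lambda^{-8}|p|$. Hence $|p+q|^2\le(1-\Lambda^{-15}+\Lambda^{-16})|p|^2$, and
\begin{equation}\label{eq:pulse}
|p+q|\le(1-\Lambda^{-16})\kappa .
\end{equation}

\emph{Step 3: the block ends within distance $\kappa$ of $\Omega_0$.} Put $z(k):=R^{-k}x(k)-g$. Since $Rg=g$, we have $|z(k)|=|x(k)-g|$. Using $J^\top R=RJ^\top=J^\top$, we can write~\eqref{eq:orig} as
\begin{gather*}
z(k+1)=z(k)-\nu J^\top g+r_k+R^{-k}\big(C^\top u(k)+Ww'(k)\big),\\
r_k:=-\nu J^\top z(k)+R^{-k}Ww''(k).
\end{gather*}
The last term of the recursion equals $q$ at the pulse and vanishes at all other times. As long as $|z(k)|\le2\kappa$, one has $|\Pi x(k)|\le2\kappa$ and $|x(k)|\le2\Lambda$. Since $3\nu\Lambda^2\le\kappa$, the bounds~\eqref{eq:split} then give
\[
|r_k|\le2\nu\Lambda\kappa+321\nu\Lambda^{10}\kappa\le\nu\Lambda^{-3}.
\]
Any partial sum of the terms $-\nu J^\top g+r_k$ within the block thus has norm at most $2\Lambda^2T\nu=2\Lambda^{-31}\le\Lambda^{-16}\kappa$. As $|p|+|q|\le(1+\Lambda^{-8})\kappa$, induction shows that $|z(k)|\le2\kappa$ on the whole block. Moreover,
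\[
z(T)=p+q+f,\qquad|f+T\nu J^\top g|\le T\nu\Lambda^{-3},\qquad|f|\le2\Lambda^2T\nu\le\Lambda^{-16}\kappa .
\]
If a pulse was applied, \eqref{eq:pulse} gives $|z(T)|\le\kappa$. The same bound is clear if no pulse was applied and $|p|\le\kappa/2$.

It remains to treat the case $|p|>\kappa/2$ and $\res(p)\le\Lambda^{-5}|p|$. Write $p=(v,\xi)$. By Lemma~\ref{lem:osc}(2), $|v_0|\ge|p|/\Lambda$ and $|v/v_0-s(\sigma,a)|\le\Lambda^{-3}$ for some $(\sigma,a)$. By symmetry, we may assume $v_0>0$. For every $\rho$, the number $\langle p,g_\rho\rangle/v_0$ differs from $g_\rho(\sigma)$ by at most $\Lambda^{-2}<\delta/2$. By Lemma~\ref{lem:game}(2), $g_\sigma$ is therefore the unique maximizer of $\langle p,\cdot\rangle$ on $\Omega_0$. The nearest point $g$ is a maximizer, so $g=g_\sigma$. Consequently,
\[
\langle p,J^\top g\rangle=\langle Jp,g_\sigma\rangle\ge v_0\big(\Gen g_\sigma(\sigma,a)-\Lambda^{-1}\big)\ge v_0\delta\ge\Lambda^{-2}|p| .
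\]
It follows that
\begin{align*}
|z(T)|^2&\le|p|^2-2T\nu|p|(\Lambda^{-2}-\Lambda^{-3})+4\Lambda^4(T\nu)^2\\
&\le|p|^2-T\nu\big(\tfrac12\Lambda^{-16}-4\Lambda^{-29}\big)\le\kappa^2 .
\end{align*}
In every case, $x(T)$ is within distance $\kappa$ of $\Omega_0$, and the strategy can be repeated.

\emph{Step 4: a static feedback.} Let $\Omega_1$ be the set of all states that this strategy can visit from $x(0)=0$ under disturbances satisfying~\eqref{eq:split}. For each $x\in\Omega_1$, select one history that leads to $x$, and let $\pi_1(x)$ be the input that the strategy prescribes after this history. Every successor of $x$ under $\pi_1(x)$ and~\eqref{eq:split} extends the history, so it belongs to $\Omega_1$. Also, $|x|\le2\Lambda$ and $|\pi_1(x)|\le1$ on $\Omega_1$.

By~\eqref{eq:Gamma}, every $w$ with $|w|\le\lambda(|[y;u]|+\beta\nu)$ has the form~\eqref{eq:split}. Multiplying states, inputs, and disturbances by $1/(\beta\nu)$ yields the required invariance for $\Omega:=\Gamma\Omega_1/(\beta\nu)$. On this set, $|[y;u]|\le2\Lambda/\nu+1/(\beta\nu)\le\nu^{-2}$.

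\emph{Statement (3).} The matrix $\Gamma$ commutes with $R$, and $\|\Gamma\|\|\Gamma^{-1}\|=1/(\nu\Lambda)$. Moreover, $\|\nu J^\top\|\le\nu\Lambda$ and $\|(\I-\nu J^\top)^{-1}-\I\|\le2\nu\Lambda$. Hence $\|A_0\|\le2$ and $\|A_0^{-1}\|\le3$. Also, $\|B_0\|\le\beta\Lambda\le1$, and $W_0=\Gamma RW$ is invertible.

For controllability, note that $(\I-\nu J)R^\top$ is block diagonal, with one block for $v$ and one for each $\xi_{j1}$ and each $\xi_{j2}$. The eigenvalues of the first block are within $\nu\Lambda$ of $1$. The other eigenvalues, $e^{\pm\ii\omega_j}$ and $e^{\pm2\ii\omega_j}$, are distinct and at distance at least $\eta^{2M}/2>\nu\Lambda$ from $1$. Each eigenvector is therefore supported on a single block. By Definition~\ref{def:osc}, $CR^\top$ is injective on each block, and hence on its complexification. The Hautus test completes the proof. $\hfill\blacksquare$

\medskip
\noindent{\bf Proof of Corollary~\ref{cor:stab}}:
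Let $\word\in\Lang$. Every $w$ with $|w|\le|[y;u]|$ equals $\Xi[y;u]$ for some $\Xi$ with $\|\Xi\|\le1$. By Theorem~\ref{thm:core}(1) with $h=0$, for any causal controller there is a sequence $\Xi(k)$ along which $\Psi(y(k))$ does not decrease. If $\Psi(y(0))>0$, the state does not converge to zero.

Let $\word\notin\Lang$, and take $\Omega$ and $\pi$ from Theorem~\ref{thm:core}(2). Let $Z$ be the closed convex hull of the points $\pm[y;\pi(y)]$, $y\in\Omega$, and let $Y$ be its projection onto the state coordinates. Both sets are compact, convex, and symmetric. By linearity,
\[
\big([A_0\ B_0]+W_0\Xi\big)z+W_0w\in Y\qquad\text{for all }z\in Z,\ \|\Xi\|\le\lambda,\ |w|\le1 .
\]
Taking $z=0$ shows that $Y$ is the unit ball of a norm. Choose $c>0$ with $cY\subseteq\{W_0w\mid|w|\le1\}$. Every successor $y^+=([A_0\ B_0]+W_0\Xi)z$ lies in $Y$, and hence so does $(1+c)y^+$. For each $y$ on the boundary of $Y$, select $u$ with $[y;u]\in Z$, and extend this feedback by positive homogeneity. The norm then contracts by the factor $1/(1+c)$ at every step. $\hfill\blacksquare$

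\medskip
\noindent{\bf Proof of Theorem~\ref{thm:hard}}:
Let $n:=2n_0$ and $m:=n_0+m_0$. We apply Theorem~\ref{thm:core} with $\lambda_0:=3m\lambda$ in place of $\lambda$, and put $H:=\lambda_0(1+\nu^{-2})$.

\emph{The system.} The pair $(A,B)$ has state $x=[W_0^{-1}y;\zeta]$, input $[u;\mu]$, and disturbance-free dynamics
\[
y^+=A_0y+B_0u+\mu,\qquad\zeta^+=G\mu .
\]
Here $\zeta,\mu\in\R^{n_0}$, and the scalar $G$ is chosen below. The input $\mu$ moves the state during the experiment. The state $\zeta$ prevents any significant use of $\mu$ inside $S$.

Since $A_0$ is invertible and $(A_0,B_0)$ is controllable, the rational gain
\[
K_0:=-B_0^\top\Big(\sum_{k=0}^{n_0}A_0^{-k}B_0B_0^\top(A_0^{-k})^\top\Big)^{-1}A_0
\]
is stabilizing~\cite{Kl74}. The feedback $u=K_0y$, $\mu=0$ gives a Schur stable matrix $A_c$ for the state $x$, and $A_c$ does not depend on $G$. Solve $P-A_c^\top PA_c=\I$, and put $t:=\operatorname{tr}P$ and $|x|_P:=\sqrt{x^\top Px}$. Then $|A_cx|_P\le(1-\frac1{2t})|x|_P$, and $|d|_P\le t\lambda$ on $\Delta(\lambda)$. So the ellipsoid $\{|x|_P\le2t^2\lambda\}$ is invariant. It lies in the ball of radius $2t^2\lambda$, because $P\succeq\I$.

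Choose an integer $\varrho\ge\max\{3,H,\|W_0^{-1}\|H\}$ so large that $S:=[-\varrho,\varrho]^n$ contains this ellipsoid and $U:=[-\varrho,\varrho]^m$ contains its inputs. This gives statement (3). Finally, choose an integer
\[
G\ge\max\big\{36m^2H,\ 2m\|W_0^{-1}\|\varrho\big\}.
\]
All these quantities can be computed in polynomial time by rational linear algebra, with norms bounded by sums of absolute values of entries.

\emph{The data.} For $i=1,\ldots,m$, let $[y_i;u_i]$ be one third of the $i$-th unit vector, and put $y_i':=A_0y_i+B_0u_i$. The following five steps start and end at the origin:
\[
\begin{array}{c|cccc}
\text{step}&y&\zeta&u&\mu\\\hline
1&0&0&0&A_0^{-1}y_i\\
2&A_0^{-1}y_i&GA_0^{-1}y_i&0&0\\
3&y_i&0&u_i&0\\
4&y_i'&0&0&-A_0y_i'\\
5&0&-GA_0y_i'&0&0
\end{array}
\]
Their concatenation over $i$ is one trajectory of length $N=5m$. Steps 1--3 show that it has full rank. By Theorem~\ref{thm:core}(3), every sample satisfies $|[y;u]|\le1$ and $|\mu|\le3$, so all inputs lie in $U$.

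We regard the model error $\Xi=[\tilde A-A\ \ \tilde B-B]$ as a linear function of $(y,\zeta,u,\mu)$. Since the data are disturbance-free, $(\tilde A,\tilde B)\in\F(\gamma)$ if and only if $\Xi$ maps every sample into $\Delta(\gamma)$.

\emph{Statement (1).} Let $\word\in\Lang$, and suppose that a $1$-envelope exists. Take a point $[W_0^{-1}y;\zeta]$ in it, with input $[u;\mu]$. Its successor for $\Xi=0$ and $d=0$ lies in $S$. Hence $G|\mu|\le m\varrho$, and $|W_0^{-1}\mu|\le1/2$.

Theorem~\ref{thm:core}(1) with $h=1/2$ provides $w=w'+w''$ with $|w'|\le|[y;u]|$ and $|w''|\le1/2$. Choose a matrix $\Xi_0$ with $\|\Xi_0\|\le1$ and $\Xi_0[y;u]=w'$, and set
\[
\Xi(\tilde y,\tilde\zeta,\tilde u,\tilde\mu):=\big[\Xi_0[\tilde y;\tilde u];0\big],\qquad d:=\big[w''-W_0^{-1}\mu;0\big].
\]
This error defines a member of $\F(1)$, and $d\in\Delta(1)$. The resulting successor lies in the envelope and has $y^+=A_0y+B_0u+W_0w$, so $\Psi(y^+)\ge\Psi(y)+1/2$. Repeating this step contradicts the boundedness of $S$.

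\emph{Statement (2).} Let $\word\notin\Lang$, and let $\Xi$ belong to a member of $\F(\lambda)$. Its values at the samples have norm at most $\sqrt\lambda\le\lambda$. Step 3 of the experiment gives
\[
|\Xi(y,0,u,0)|\le3m\lambda\,|[y;u]| .
\]
Step 2 then gives $|\Xi(0,GA_0^{-1}y_i,0,0)|\le4m\lambda$. Any $\zeta$ is a combination of the vectors $GA_0^{-1}y_i$, $i\le n_0$, with coefficient vector $3A_0\zeta/G$. Therefore,
\[
|\Xi(0,\zeta,0,0)|\le36m^2\lambda|\zeta|/G\le\lambda\qquad\text{if }|\zeta|\le H .
\]

Take $\Omega$ and $\pi$ from Theorem~\ref{thm:core}(2), and consider the set
\[
\big\{[W_0^{-1}y;\zeta]\ \big|\ y\in\Omega,\ |\zeta|\le H\big\}\subseteq S
\]
with the input $[u;\mu]=[\pi(y);0]\in U$. At each of its points and for all $d\in\Delta(\lambda)$, the total perturbation $[w;\zeta^+]:=\Xi(y,\zeta,u,0)+d$ satisfies
\[
|[w;\zeta^+]|\le\lambda\big(2+3m|[y;u]|\big)\le\lambda_0\big(1+|[y;u]|\big)\le H .
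\]
Hence $y^+=A_0y+B_0u+W_0w\in\Omega$ and $|\zeta^+|\le H$, so the set is a $\lambda$-envelope. $\hfill\blacksquare$

\medskip
\noindent{\bf Proof of Theorem~\ref{thm:alg}}:
Let $Z$ and $X_1$ be the matrices with columns $[x(k);u(k)]$ and $x(k+1)$, respectively. Since $Z$ has full row rank, every member of $\F(\gamma)$ satisfies
\[
\|[\tilde A\ \tilde B]\|\le\big(\|X_1\|+\sqrt{N\gamma}\big)\,\|Z^\top(ZZ^\top)^{-1}\| .
\]
Let $b$ be an integer upper bound for the right-hand side. Choose a rational $h>0$ with $(2b+1)h\le\sqrt{\lambda\gamma}-\sqrt\gamma$. The numbers $b$ and $1/h$ can be taken at most $2^{\mathrm{poly}(\mathsf l)}$, and the radii of the bounded rational polytopes $S$ and $U$ obey a bound of the same form.

Take a box that contains $S$ and all successors of $S\times U$ under $\F(\gamma)$ and $\Delta(\gamma)$. Partition it into half-open rational cubes, called cells, of diameter at most $h$. Using a similar grid and linear programming, compute a finite rational set $U_h\subseteq U$ such that every point of $U$ is within $h$ of $U_h$. There are $2^{\mathrm{poly}(\mathsf l)}$ cells and inputs.

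For two cells and an input $u\in U_h$, ask whether $\tilde Ax+\tilde Bu+d$ lies in the second cell for some $x$ in the first cell, some $(\tilde A,\tilde B)\in\F(\gamma)$, and some $d\in\Delta(\gamma)$. This is an existential sentence over the reals of polynomial size. It is decidable in polynomial space~\cite{Canny88}, and hence in exponential time.

Start with all cells contained in $S$. Repeatedly delete a cell if no input in $U_h$ keeps all its successors in the remaining cells. This takes time $2^{\mathrm{poly}(\mathsf l)}$. If some cells remain, their union is a $\gamma$-envelope with a piecewise constant controller.

It remains to show that some cells survive when a $\lambda\gamma$-envelope $\Omega$ with controller $\pi$ exists. Let $x\in\Omega$, $(\tilde A,\tilde B)\in\F(\gamma)\subseteq\F(\lambda\gamma)$, and $d\in\Delta(\gamma)$. The ball of radius $(2b+1)h$ about $\tilde Ax+\tilde B\pi(x)+d$ lies in $\Omega$. Since $\F(\gamma)\ne\emptyset$, some cell is contained in $\Omega$. For any such cell, pick a point $x$ in it and $u\in U_h$ with $|u-\pi(x)|\le h$. Each successor of the cell under $u$ is within $2bh$ of the center of one of the balls above, so its own cell is contained in $\Omega$. By induction, no cell contained in $\Omega$ is ever deleted. $\hfill\blacksquare$

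\medskip
\noindent{\bf Proof of Corollary~\ref{cor:main}}:
Theorem~\ref{thm:alg} gives an exponential-time algorithm. Theorem~\ref{thm:hard} with $\gamma=1$ gives hardness, because EXPTIME is closed under complement and $(A,B)\in\F(1)$. Since $n$, $m$, and $N$ are polynomial in $|\word|$ and independent of $\lambda$, the reduction remains polynomial for $\lambda=2^{(n+m+N)^j}$.

By the time hierarchy theorem~\cite{HS65}, some $\Lang\in\mathrm{EXPTIME}$ cannot be decided in time $O(2^{|\word|})$. In particular, $\mathrm{P}\ne\mathrm{EXPTIME}$, and statement (1) follows.

For statement (2), apply Theorem~\ref{thm:hard} to this language with $\lambda=2^{|\word|}$. For some constant $j_0$ and all long words, the instance has length $\mathsf l\le|\word|^{j_0}$. With $c:=1/(2j_0)$, we get $\mathsf l^c\le\sqrt{|\word|}$, and so $\lambda\ge2^{\mathsf l^c}$. An algorithm running in time $O(2^{\mathsf l^c})$ would then decide $\Lang$ in time $O(2^{|\word|})$, a contradiction. $\hfill\blacksquare$

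\end{document}
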